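# MSE-Optimality of VAE-Parameterized Estimators in Underdetermined and Quantized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational autoencoder (VAE) with a conditionally Gaussian decoder can be trained on noisy observations and then used to parameterize an estimator. We prove that its training loss controls the excess mean squared error (MSE), even if the observation matrix is wide and the observations are quantized with dither, down to one bit. For $M$ random pilots, the excess MSE over a genie-aided estimator is at most the excess loss divided by $M$, up to logarithmic terms and a factor polynomial in the signal-to-noise ratio and the quantizer step. The bound is independent of the signal dimension and assumes nothing about the encoder and decoder networks. Its dependence on the loss and on $M$ is optimal up to logarithms. We deduce a guarantee for training on finitely many compressed and quantized observations. For channel models with $d$ parameters, a single forward pass can attain the minimum MSE up to $\tilde O(d/M)$.

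## I. Introduction

Generative models supply learned priors for inverse problems. The Bayesian goal is to approximate the conditional mean estimator (CME), which attains the minimum MSE (MMSE). In channel estimation, ground-truth data is costly, so the prior should be learned from the receiver's own observations. These are often compressed and coarsely quantized.

Baur, Fesl, and Utschick [1] use a VAE to select a Gaussian prior for each observation. Their VAE-real variant is trained with the evidence lower bound (ELBO) of the noisy data alone. Their analysis concerns denoising. It bounds the distance to the CME through the decoder's Lipschitz constants and two moments of an intractable posterior, and it leaves wide matrices and quantization open. Both settings have been studied numerically. In [2], the wide matrix is redrawn during training, and the authors point out that the convergence argument requires an invertible matrix. In [3], models are trained on quantized data. The convergence theorem for Gaussian mixture estimators in [4] also requires invertibility.

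Neighboring theories do not close this gap. The empirical Bayes bounds in [5], [6] turn likelihood accuracy into excess MSE for unquantized denoising. The compressed sensing guarantees in [7], [8] start from a given generative model and are optimal up to constant factors. Random measurements can identify a prior [9], but this does not quantify the error of an imperfect model. Finally, the chain rule for the Kullback–Leibler (KL) divergence controls only an average over pilot counts, and the MMSE can jump as this count changes [10].

The difficulty is that the loss sees only the measured directions, and these only through the quantizer. Moreover, the encoder chooses the prior after seeing both the pilots and the data. Our *contributions* are as follows:

- We bound the excess MSE of every conditionally Gaussian VAE by its excess training loss, for arbitrary pilot distributions and quantizer steps (Theorem 1). To our knowledge, this is the first such guarantee for underdetermined or quantized systems.
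- The proof rests on a reverse data-processing argument. For Gaussian decoders, a small loss on the quantized pilots forces a small loss on unquantized pilots, including almost all of a second set that was never measured.
- We prove an oracle inequality for training without ground-truth data (Theorem 2), and we show that the form of the bound is necessary (Proposition 1).
- We apply the results to spatial channel models and to converters with finitely many bits.

Section II introduces the model, Section III states the results, and Section IV treats channel estimation. Section V concludes, and the Appendix contains the proofs.

*Notation:* Logarithms are natural, $x_+=\max(x,0)$, and $C,c>0$ denote absolute constants that may change between occurrences. The subvector of $x$ on an index set $I$ is $x_I$.

## II. Preliminaries

### A. Signal Model and Problem Formulation

The unknown $h\in\mathbb C^N$ produces

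$$r=Ah+n,\qquad n\sim\mathcal N_{\mathbb C}(0,\varsigma^2 I).$$

The matrix $A$ is known and has $M\ge2$ rows $a_i^{\mathrm H}$. The pilots $a_i$ are i.i.d., square integrable, and independent of the signal and noise.

Every real and imaginary part of $r$ is quantized with thresholds $\tau+\varsigma w\mathbb Z$. The known dithers $\tau$ are independent and uniform on $[-\varsigma w/2,\varsigma w/2]$. The vector of cell midpoints determines the dithers and satisfies

$$y=Ah+n+u. \tag{1}$$

Here $u$ is independent of the remaining variables, and its real coordinates are i.i.d. uniform on the same interval [11]. The value $w=0$ means no quantization.

As in the channel model of [1], we write the true prior as

$$h\mid\delta\sim\mathcal N_{\mathbb C}(\mu_\delta,C_\delta)$$

for an unobserved $\delta$. Every prior has such a representation, for instance $\delta=h$ and $C_\delta=0$.

Let $a$ be a fresh pilot and let $\gamma=\mathrm E[|a^{\mathrm H}h|^2\mid\delta,a]/\varsigma^2$ be its signal-to-noise ratio (SNR). Our only assumption on the representation is that, for some $\kappa\ge1$,

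$$\mathrm E[\gamma\,1\{\gamma>\kappa\}]\le\kappa/M^2. \tag{2}$$

Errors are measured by $\|v\|_a^2=\mathrm E_a|a^{\mathrm H}v|^2$. If $\mathrm E[aa^{\mathrm H}]=I/N$, this is the usual normalized error $\|v\|^2/N$ of the entire vector.

The genie-aided estimator is $t_\delta=\mathrm E[h\mid y,A,\delta]$. For a possibly randomized estimator $\hat h$ based on $(y,A)$, orthogonality gives

$$\mathcal E(\hat h):=\mathrm E\|h-\hat h\|_a^2-\mathrm E\|h-t_\delta\|_a^2=\mathrm E\|\hat h-t_\delta\|_a^2. \tag{3}$$

Since the genie is at least as good as the CME, $\mathcal E(\hat h)$ also bounds the excess over the MMSE.

### B. VAE Fundamentals

A VAE consists of a latent prior $p(z)$, an encoder $q(z\mid y,A)$, and a decoder $h\mid z\sim\mathcal N_{\mathbb C}(\mu_\theta(z),C_\theta(z))$. We require only measurability. Together with (1), the decoder defines a density $p_\theta(y\mid z,A)$, and

$$\mathrm{ELBO}=\mathrm E_q\log p_\theta(y\mid z,A)-\mathrm{D_{KL}}(q\|p).$$

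Two nonnegative numbers describe the trained model:

$$R=\mathrm E\,\mathrm{D_{KL}}(q\|p),\qquad \Delta=\mathrm E[\log p(y\mid A,\delta)-\mathrm{ELBO}].$$

The rate $R$ is the KL term monitored during training. The gap $\Delta$ is the divergence from the actual law of $(\delta,A,y,z)$ to the law under which $(z,y)$ is generated by the VAE given $A$. It equals the ordinary ELBO gap plus the mutual information $I(\delta;y\mid A)$.

Up to a constant that does not depend on the VAE, $\Delta+R$ is the expectation of the loss

$$\ell(y,A)=-\mathrm E_q\log p_\theta(y\mid z,A)+2\,\mathrm{D_{KL}}(q\|p). \tag{4}$$

This is the VAE-real loss with a doubled KL term. Overweighting a complexity penalty in this way goes back to minimum description length estimation [12], [13].

## III. VAE-Parameterized Estimator

### A. Estimation with One Forward Pass

Draw one sample $z\sim q(\cdot\mid y,A)$ and compute $t_z=\mathrm E_\theta[h\mid z,y,A]$. Omitting the argument $z$,

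$$t_z=\mu_\theta+C_\theta A^{\mathrm H}K^{-1}(\hat r-A\mu_\theta),\qquad K=AC_\theta A^{\mathrm H}+\varsigma^2I.$$

Here $\hat r$ is the mean of $\mathcal N_{\mathbb C}(A\mu_\theta,K)$ restricted to the observed cell. For $w=0$, we have $\hat r=y$ and recover the filter of [1].

Set

$$\Lambda=4\sqrt{\kappa\log 2M}+2w,\qquad \Gamma=(1+w)\Lambda^6\log 2M,$$

and let $\operatorname{clip}$ be the projection onto the complex disc of radius $\varsigma\Lambda$. We define

$$\hat h_{\rm VAE}\in\arg\min_v\ \mathrm E_a\big|a^{\mathrm H}v-\operatorname{clip}(a^{\mathrm H}t_z)\big|^2. \tag{5}$$

If no clipping occurs, $t_z$ is a minimizer. For pilots that select entries of $h$, (5) simply clips the entries of $t_z$.

### B. MSE-Optimality

**Theorem 1.** *Under (2), every VAE satisfies*

$$\mathrm E\min\{|a^{\mathrm H}(t_z-t_\delta)|^2,\varsigma^2\Lambda^2\}\le C\varsigma^2\Gamma\,\frac{\Delta+R+\log M}{M} \tag{6}$$

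*and*

$$\mathcal E(\hat h_{\rm VAE})\le C\varsigma^2\Gamma\,\frac{\Delta+R+\log M}{M}. \tag{7}$$

*Proof:* See Appendices A–C.

*1) Interpretation:* The MMSE is approached with leading constant one. For bounded $\varsigma,\kappa,w$, the excess vanishes whenever $\Delta+R=o(M/\log^4M)$, however large $N$ is. The gap $\Delta$ may therefore diverge, and the learned prior need not be close to the true prior in total variation. The decoder's means and covariances may be unbounded and discontinuous.

*2) Estimator variants:* By convexity, (7) also holds for an average of (5) over several latent samples.

The VAE-noisy variant of [1] reconstructs $h$ instead of $y$. Its gap is the divergence defining $\Delta$ with $h$ included among the variables. By data processing, that gap is at least $\Delta$ and may replace it.

The MAP-VAE estimator of [1] decodes the encoder mean. If this mean is stored in $k$ bits, it defines a deterministic encoder on $2^k$ symbols. With the uniform prior, Theorem 1 applies with $R=k\log2$ and the decoder likelihood evaluated at the mean.

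### C. Training without Ground-Truth Data

**Theorem 2.** *Assume (2). Let $\Theta$ be a finite family of VAEs, and choose from it a minimizer of the average loss (4) over $N_{\rm tr}$ independent pairs $(y,A)$. Then, on average over the training set,*

$$\mathcal E(\hat h_{\rm VAE})\le C\varsigma^2\Gamma\left(\frac{\min_\Theta(\Delta+R)+\log M}{M}+\frac{\log|\Theta|}{N_{\rm tr}}\right).$$

*Proof:* See Appendix D.

For networks whose weights occupy $k$ bits in total, $\log|\Theta|\le k$. Each training signal is observed once, through its own wide matrix and quantizer. The loss need not be bounded.

### D. Necessity of the Terms in the Bound

**Proposition 1.** *Let $N\ge2M$, let $a$ be uniform on the standard basis, and let $h\sim\mathcal N_{\mathbb C}(0,\kappa\varsigma^2I)$ with constant $\delta$.*

*(a) For each $0<D_0\le M$, some VAE has $\Delta+R\le D_0$ and $\mathcal E(\hat h_{\rm VAE})\ge\kappa\varsigma^2D_0/(2M)$.*

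*(b) For $w=0$, some VAE has $\Delta=0$ and $\mathcal E(\hat h_{\rm VAE})\ge\kappa\varsigma^2/4$.*

*(c) There are VAEs with $\Delta=R=\log(M+1)$ and arbitrarily large $\mathcal E(t_z)$.*

*Proof:* See Appendix E.

Thus the order $(\Delta+R)/M$ is sharp, and neither the rate term nor the clipping can be omitted. No such theorem holds for the full error with a fixed wide matrix either, since adding a null vector to the decoder mean leaves the loss unchanged.

## IV. Example Application: Channel Estimation

### A. Pilots and Channel Models

Suppose that $\mathrm E[|h_j|^2\mid\delta]\le1$ for all $j$. Independently and uniformly placed pilots satisfy (2) with $\kappa=\max(1,\varsigma^{-2})$. For a phase-shift network as in [2], take entries of modulus $N^{-1/2}$ with independent uniform phases. By Hoeffding's inequality and convexity, $\varsigma^2\gamma$ is then subexponential with an absolute constant. Hence $\kappa=C(1+\varsigma^{-2})\log M$ suffices. In both cases, $\|v\|_a^2=\|v\|^2/N$.

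**Corollary 1.** *Assume (2), and let $\delta$ lie in a compact convex subset of $[-1,1]^d$. Suppose that, for some $L\ge1$ and all possible pilots $a,a'$, the functions $a^{\mathrm H}\mu_\delta/\varsigma$ and $a^{\mathrm H}C_\delta a'/\varsigma^2$ are $L$-Lipschitz in $\delta$. Then some VAE with prior $\mathcal N(0,I_d)$ and a diagonal Gaussian encoder has*

$$\Delta+R\le3d+2d\log(ML).$$

*Every VAE whose expected loss is no larger satisfies*

$$\mathcal E(\hat h_{\rm VAE})\le C\varsigma^2\Gamma\,\frac{d\log(ML)}{M}.$$

*Proof:* See Appendix E.

In the 3GPP model used in [1], with fixed angular spreads, $\delta$ collects the rescaled cluster angles and gains. The constant $L$ is polynomial in $N$, $d$, and the SNR. A decoder with Toeplitz covariances can therefore match the genie-aided estimator up to $\tilde O(d/M)$, for fixed SNR and quantizer step and $N$ polynomial in $M$.

### B. Low-Resolution Converters

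A $B$-bit converter keeps only the thresholds $\tau+j\varsigma w$ with $|j|<2^{B-1}$. It reports the midpoint $y^\circ$ of the nearest of the $2^B$ central cells. For $B=1$, each real coordinate is compared with one random threshold.

We feed $y^\circ$ to the VAE and to the estimator. The decoder assigns the probability $(\varsigma w)^{2M}p_\theta(y^\circ\mid z,A)$ to the reported cell. The excess loss on the discrete data is thus

$$X^\circ=\log \Pr(y^\circ\mid\tau,A,\delta)+\ell(y^\circ,A)-2M\log(\varsigma w).$$

**Corollary 2.** *If (2) holds and $(2^B-1)w\ge8\sqrt{\kappa\log2M}$, then (7) holds for this estimator with $\mathrm E X^\circ$ in place of $\Delta+R$.*

*Proof:* See Appendix E.

With the smallest admissible step, one bit gives $\Gamma\le C\kappa^{7/2}\log^{9/2}(2M)$. The resulting MSE is at most the MMSE of the one-bit system plus the stated bound.

## V. Conclusion

For conditionally Gaussian VAEs, a loss computed from compressed and quantized observations controls the distance to the CME. This gives a theoretical basis for the randomized training in [2] and extends it to dithered converters.

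The factor $\Gamma$ is large, so the bounds describe systems with many pilots and do not predict numerical values for small arrays. Its optimal dependence on the SNR remains open. For $w>0$, the loss and the estimator involve Gaussian integrals over boxes, and the closed-form Bussgang approximation of [3] is not covered. We also do not treat undithered converters or the convergence of the optimizer.

## Appendix

Throughout, we rescale so that $\varsigma=1$.

### A. Tools and Reduction

We use four known results.

**(T1)** The Donsker–Varadhan inequality: for $F\ge0$, $\mathrm E_PF\le\mathrm{D_{KL}}(P\|Q)+\log\mathrm E_Qe^F$.

**(T2)** The Bobkov–Ledoux inequality [14], in the form of [15, Prop. 1]. Let $\pi\propto e^{-U}$ be a probability measure on $\mathbb R^k$ with $U$ smooth and convex. For every probability measure $\nu$, the infimum of

$$\mathrm E[U(X')-U(X)-\nabla U(X)\cdot(X'-X)]$$

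over couplings $X\sim\pi$, $X'\sim\nu$ is at most $\mathrm{D_{KL}}(\nu\|\pi)$.

**(T3)** The matrix Chernoff bound [16, Thm. 1.1]. Suppose independent positive semidefinite $k\times k$ matrices have norms at most $\rho$, and their sum has mean $I$. Then the sum is $\succeq I/2$ except with probability $ke^{-1/(8\rho)}$.

**(T4)** Borell's lemma [17]. If $X$ is a log-concave random vector and $\alpha=\Pr(\|X\|>\Lambda)<1/2$, then

$$\Pr(\|X\|>t\Lambda)\le\alpha\left(\frac{\alpha}{1-\alpha}\right)^{(t-1)/2}\qquad(t\ge1).$$

We introduce a ghost sample, as in transductive PAC-Bayesian bounds [18]. Generate $m=2M$ i.i.d. pilots. Choose the rows of $A$ among them at random without replacement, and choose $a$ uniformly from the others. Condition on $\delta$ and on the $m$ pilots.

By (2), all these pilots have SNR at most $\kappa$, except with probability $2/M$. The exception contributes at most $2\Lambda^2/M$ to (6). The conditional versions of $\Delta$ and $R$ are nonnegative, so discarding the exception does not increase their averages. Neither does forgetting the order of the rows, by data processing. It therefore suffices to study the following model, in which $\Delta$ and $R$ denote the conditional quantities and are assumed finite.

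The vector $r\in\mathbb C^m$ has density $p_*=\mathcal N_{\mathbb C}(\mu,K)$, where $K\succeq I$ and $|\mu_i|^2+K_{ii}-1\le\kappa$. We observe $o=(S,y_S)$, where $S$ is a uniform $M$-subset and $y_S=r_S+u_S$. The encoder draws $z\sim q(\cdot\mid o)$. The decoder specifies a complex Gaussian density $p_z$ on $\mathbb C^m$ with covariance $\succeq I$.

Let $\pi$ and $\pi'$ be the posteriors of $r$ given $o$ under $p_*$ and $p_z$, with means $\bar r$ and $\bar r'$. For $i\notin S$, these means are $a_i^{\mathrm H}t_\delta$ and $a_i^{\mathrm H}t_z$. Thus (6) follows from

$$\mathrm E\sum_{i\notin S}\min\{|\bar r_i-\bar r_i'|^2,\Lambda^2\}\le C(1+w)\Lambda^6\beta,\qquad \beta=(\Delta+R+\log m)\log m. \tag{8}$$

Because we conditioned on $\delta$, this proves (6) even for VAEs that depend on $\delta$.

We have $|r_i|\le\sqrt\kappa+\sqrt{2\kappa}\,|g|$ for a standard complex Gaussian $g$, and $|g|^2$ is exponential. Hence

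$$\Pr(|r_i|>\Lambda-2w)\le m^{-3},\qquad \mathrm E(|r_i|-\Lambda)_+^2\le2\kappa m^{-3}. \tag{9}$$

### B. Three Lemmas

Let $f,f'$ be complex Gaussian densities on $\mathbb C^k$ with means $b,b'$ and inverse covariances $P,P'\preceq I$. Define

$$T=\log(f/f'),\qquad D=P'-P,$$

$$s(x)=P'(x-b')-P(x-b),\qquad V(x)=\|s(x)\|^2+\|D\|_F^2.$$

Then $\|D\|\le1$ and

$$T(x+\xi)=T(x)+2\operatorname{Re}\xi^{\mathrm H}s(x)+\xi^{\mathrm H}D\xi.$$

**Lemma 1.** $\displaystyle\int\sqrt{ff'}\,e^{V/16}\le1$.

*Proof.* Put $\rho=(x-b)^{\mathrm H}P(x-b)$ and define $\rho'$ likewise. Since $P,P'\preceq I$, we have $\|s\|^2\le2(\rho+\rho')$. The quadratic function $(\rho+\rho')/2-\|s\|^2/16$ is therefore nonnegative. Its matrix is $H=\bar P-D^2/16$, where $\bar P=(P+P')/2$.

Let $Z=\bar P^{-1/2}D\bar P^{-1/2}/2$, with eigenvalues $\zeta_j\in(-1,1)$. Then $\det P\det P'=(\det\bar P)^2\prod_j(1-\zeta_j^2)$. Since $\bar P\preceq I$,

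$$H=\bar P^{1/2}(I-Z\bar PZ/4)\bar P^{1/2}\succeq\bar P^{1/2}(I-Z^2/4)\bar P^{1/2}\succ0.$$

Completing the square gives

$$\int\sqrt{ff'}\,e^{\|s\|^2/16}\le\frac{\sqrt{\det P\det P'}}{\det H}\le\prod_j\frac{\sqrt{1-\zeta_j^2}}{1-\zeta_j^2/4}\le e^{-\|Z\|_F^2/4}.$$

The last step uses $\sqrt{1-t}\le(1-t/4)^2$. Finally, $\|D\|_F\le2\|Z\|_F$. ∎

Let $W(\cdot\mid x)$ be the channel that includes each index in $S$ independently with probability $1/2$ and outputs $o=(S,x_S+u_S)$. The next lemma estimates the full likelihood ratio from this output. Its building blocks, unbiased second moments under erasures and dither, are familiar from covariance estimation [19], [20].

**Lemma 2.** *There are a statistic $\hat T(o)$ and an absolute constant $c_0>0$ such that, for $\lambda=c_0\Lambda^{-4}$ and every $x$ with $\max_i|x_i|\le\Lambda$,*

$$\mathrm E_{W(\cdot\mid x)}\exp\Big(\lambda\big[\pm(\hat T-T(x))-V(x)/16\big]\Big)\le1.$$

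*Proof.* For $i\in S$, put $\psi_i=2y_i$ and $\chi_i=2(|y_i|^2-w^2/6)$. Set both to zero otherwise. Their means are $x_i$ and $|x_i|^2$. Define

$$\hat T=T(\psi)+\sum_iD_{ii}(\chi_i-|\psi_i|^2).$$

With $\xi=\psi-x$ and $\zeta_i=\chi_i-|x_i|^2-2\operatorname{Re}\bar x_i\xi_i$,

$$\hat T-T(x)=2\operatorname{Re}\xi^{\mathrm H}s(x)+\sum_iD_{ii}\zeta_i+\sum_{i\ne j}D_{ij}\bar\xi_i\xi_j.$$

The pairs $(\xi_i,\zeta_i)$ are independent and centered, with $|\xi_i|\le2\Lambda$ and $|\zeta_i|\le C\Lambda^2$. Hoeffding's lemma gives

$$\mathrm E e^{\operatorname{Re}\xi^{\mathrm H}v}\le e^{2\Lambda^2\|v\|^2}. \tag{10}$$

It also bounds the logarithmic moment generating functions of the first two terms at $t$ by $Ct^2\Lambda^4V(x)$.

For the last term $Y$, we use decoupling as in [21]. It is the average of $4\operatorname{Re}\xi_I^{\mathrm H}D_I\xi_{I^c}$ over uniformly random subsets $I$, where $D_I$ is the $I\times I^c$ block of $D$. Apply Jensen's inequality and (10) to $\xi_I$. Then use $e^{\|v\|^2}=\mathrm E e^{2\operatorname{Re}g^{\mathrm H}v}$ for a standard complex Gaussian vector $g$, and apply (10) to $\xi_{I^c}$. For $|t|\le c\Lambda^{-2}$, this yields

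$$\mathrm E e^{tY}\le\max_I\mathrm E e^{32t^2\Lambda^2\|D_I\xi_{I^c}\|^2}\le\max_I\mathrm E e^{256t^2\Lambda^4\|D_I^{\mathrm H}g\|^2}\le e^{512t^2\Lambda^4\|D\|_F^2}.$$

Hölder's inequality now gives $\log\mathrm E e^{t(\hat T-T(x))}\le Ct^2\Lambda^4V(x)$ for $|t|\le c\Lambda^{-2}$. Take $t=\pm\lambda$ with $c_0$ small. ∎

The third lemma concerns only the true posterior $\pi$. This is why the decoder needs no regularity.

**Lemma 3.** *There is a function $\epsilon(o)\ge0$ with $\mathrm E\epsilon\le m^{-2}$ such that, for every $o$, every $I\subseteq S^c$, and every law $\nu$ on $\mathbb C^I$,*

$$\sum_{i\in I}|\mathrm E_\nu\operatorname{clip}(x_i)-\mathrm E_\pi\operatorname{clip}(x_i)|^2\le C(1+w)\Lambda^2\,\mathrm{D_{KL}}(\nu\|\pi_I)+4\Lambda^2m\,\epsilon(o).$$

*Proof. Curvature near thresholds.* Let $e^{-\varphi}$ be the density of one real coordinate $\varepsilon$ of $n+u$. We claim that $\varphi$ is convex and that

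$$\varphi(\varepsilon+v)-\varphi(\varepsilon)-\varphi'(\varepsilon)v\ge\frac{v^2}{24(1+w)}\qquad\text{for }|\varepsilon|\ge w/2,\ v\in\mathbb R. \tag{11}$$

For $w=0$, this follows from $\varphi''=2$. For $w>0$, let $f$ be the standard real normal density conditioned on $[\alpha_-,\alpha_+]$, where $\alpha_\pm=\sqrt2(\varepsilon\pm w/2)$. Let $\bar\alpha$ be its mean. Differentiation and integration by parts give

$$\tfrac12\varphi''(\varepsilon)=1-\operatorname{Var}_f=(\bar\alpha-\alpha_-)f(\alpha_-)+(\alpha_+-\bar\alpha)f(\alpha_+)\ge0.$$

If $\varepsilon\ge w/2-1$, then $f(\alpha_-)\ge e^{-1}\max f$. Every density on $[\alpha_-,\infty)$ satisfies $\bar\alpha-\alpha_-\ge1/(2\max f)$. By symmetry, $\varphi''(\varepsilon)\ge1/3$ whenever $|\varepsilon|\ge w/2-1$.

The left side of (11) equals $\int_0^{|v|}(|v|-t)\varphi''(\varepsilon\pm t)\,dt$. The curvature is at least $1/3$ except on an interval of length at most $w$, which lies in $t\ge1$. The integral is thus at least $v^2/6$ if $|v|\le1$, at least $|v|/6$ if $|v|>1$, and at least $v^2/12$ if $|v|\ge4w$. This proves (11).

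Conditioning on the Gaussian part $n_0$ of $\varepsilon$ also gives

$$\eta:=\tfrac12\Pr(|\varepsilon|\ge w/2)=\tfrac12\mathrm E\min(|n_0|/w,1)\ge c/(1+w),$$

with $\eta=1/2$ if $w=0$.

*Enough coordinates have curvature.* Write $r=\mu+Gg+n$, where $GG^{\mathrm H}=K-I$ and $g$ is standard complex Gaussian. View $G$ as a real $2m\times2m$ matrix. Its rows $G_k$ have squared norms at most $\kappa$. Let $\mathcal K$ be the set of observed real coordinates with $|\varepsilon_k|\ge w/2$, where $\varepsilon=y_S-(\mu+Gg)_S$.

Under the independent mask of $W$, the matrix $\sum_{k\in\mathcal K}G_k^{\mathrm T}G_k$ is a sum of $m$ independent matrices of norm at most $2\kappa$. Its mean is $\eta G^{\mathrm T}G$. Add $\vartheta I$, where $\vartheta=80\kappa\log m$, in deterministic pieces of norm at most $2\kappa$. Conjugate by $(\eta G^{\mathrm T}G+\vartheta I)^{-1/2}$ and apply (T3). Except with probability $2m^{-4}$,

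$$\eta\|Gv\|^2\le2\sum_{k\in\mathcal K}(Gv)_k^2+\vartheta\|v\|^2\qquad\text{for all }v. \tag{12}$$

The event $|S|=M$ has probability at least $1/(m+1)$ under $W$. Hence (12) fails with probability at most $m^{-2}$ in the actual model. Let $\epsilon(o)$ be its conditional failure probability given $o$.

*Transport.* Given $o$, the variable $X=(g,n_{S^c})$ has the convex potential

$$U=\|g\|^2+\|n_{S^c}\|^2+\sum_k\varphi(\varepsilon_k).$$

We may assume $\mathrm{D_{KL}}(\nu\|\pi_I)<\infty$. Tilt the law of $X$ by $(d\nu/d\pi_I)(r_I)$. The tilted law has this same divergence and gives $r_I$ the law $\nu$.

Couple the two laws as in (T2), and write $X'-X=(v,v')$. Whenever (12) holds at $X$, (11) and the bounds $\vartheta\le5\Lambda^2$ and $1+w\le\Lambda$ imply

$$\|(Gv)_{S^c}+v'\|^2\le C(1+w)\Lambda^2\,[U(X')-U(X)-\nabla U(X)\cdot(X'-X)].$$

The left side is the squared change in $r_{S^c}$. Clipping is 1-Lipschitz, and clipped values differ by at most $2\Lambda$ even when (12) fails. Jensen's inequality and (T2) finish the proof. ∎

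### C. Proof of Theorem 1

Given $(o,z)$, draw $r'\sim\pi'$ independently of $r$. Define two reference laws for $(z,x,o)$:

$$Q=p(dz)\,p_*(dx)\,W(do\mid x),\qquad Q'=p(dz)\,p_z(dx)\,W(do\mid x).$$

The law of $(z,r,o)$ has density $2^m\binom mM^{-1}1\{|S|=M\}\,dq/dp$ with respect to $Q$. The density of $(z,r',o)$ with respect to $Q'$ has the additional factor $p_*(y_S)/p_z(y_S)$, where $p_*(y_S)$ and $p_z(y_S)$ are the induced observation densities. Therefore,

$$\mathrm{D_{KL}}(P_{z,r,o}\|Q)\le R+\log(m+1),\qquad \mathrm{D_{KL}}(P_{z,r',o}\|Q')\le\Delta+\log(m+1). \tag{13}$$

*Step 1: Few coordinates are large.* Let $\Omega=\{\max_{i\in S}|y_i|>\Lambda-w\}$. By (9), $\Pr(\Omega)\le m^{-2}$. Put $J=\emptyset$ on $\Omega$, and otherwise

$$J=\{i:|r_i|\le\Lambda,\ |r_i'|\le\Lambda\}.$$

Since $|u_i|\le w$, we have $S\subseteq J$ outside $\Omega$.

Let $k(x)$ count the coordinates with $|x_i|>\Lambda$. Under $W(\cdot\mid x)$, the event $\Omega^c$ forces all of them to be unobserved, which has probability $2^{-k(x)}$. Thus $\mathrm E_{Q'}2^{k(x)1_{\Omega^c}}\le2$. By (T1) and (13), $\mathrm E[k(r')1_{\Omega^c}]\le C(\Delta+\log m)$. Together with (9), this gives

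$$\mathrm E|J^c|\le C(\Delta+\log m). \tag{14}$$

The weights $\omega(I)=e^{-1}m^{-|I^c|}$ sum to at most one over all subsets $I$. Hence the entropy of $J$ satisfies

$$H(J)\le\mathrm E\log(1/\omega(J))\le C\beta. \tag{15}$$

Suppose now that $\mathrm E_Qe^{F_I}\le1$ for every fixed $I$. We have

$$(F_J)_+\le\log(1/\omega(J))+\log\Big(1+\sum_I\omega(I)e^{F_I}\Big).$$

By (T1), (13), and (15),

$$\mathrm E\,F_J(z,r,o)_+\le C\beta. \tag{16}$$

The same statement holds with $(Q',r')$ in place of $(Q,r)$.

*Step 2: Reversing the data processing.* For each $z$ and $I$, let $T_I,V_I,\hat T_I$ be the quantities of Appendix B for the marginals of $p_*$ and $p_z$ on $I$. They vanish for $I=\emptyset$. Omitting the index $J$, consider

$$
\begin{aligned}
F_1&=\lambda\,[T(r)-\hat T-V(r)/16], & F_2&=\lambda\,[\hat T-T(r')-V(r')/16],\\
F_3&=V(r)/16-T(r)/2, & F_4&=V(r')/16+T(r')/2.
\end{aligned}
$$

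By Lemma 1, (16) applies to $F_3$ under $Q$ and to $F_4$ under $Q'$. By Lemma 2, it applies to $F_1$ under $Q$ and to $F_2$ under $Q'$. For these two, we set the function for a fixed $I$ to zero when $\max_{i\in I}|x_i|>\Lambda$, which changes nothing at $I=J$.

The vectors $r$ and $r'$ share the observation $o$. The same statistic $\hat T$ therefore occurs in $F_1$ and $F_2$ and cancels:

$$(F_1+F_2)/\lambda+F_3+F_4=\tfrac12[T(r)-T(r')].$$

Since $-T(r)/2\le F_3$, we obtain

$$\mathrm E\,(-T_J(r'))_+\le C\Lambda^4\beta. \tag{17}$$

*Step 3: The posteriors are close.* Outside $\Omega$, we have $S\subseteq J$, so Bayes' rule gives

$$\frac{d\pi'_J}{d\pi_J}(x)=e^{-T_J(x)}\,\frac{p_*(y_S)}{p_z(y_S)}.$$

Let $\nu$ be the law of $r'_J$ given $(o,z,J)$. Its density with respect to $\pi_J'$ is at most $1/\Pr(J\mid o,z)$. Consequently,

$$\mathrm{D_{KL}}(\nu\|\pi_J)\le\mathrm E[-T_J(r')\mid o,z,J]+\log\frac{p_*(y_S)}{p_z(y_S)}+\log\frac1{\Pr(J\mid o,z)}.$$

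The middle term has mean $\Delta-R$. Its negative part has mean at most $R+\log2$, by (T1) with a reference law under which $z\sim p$ is independent of $o$. Its positive part thus has mean at most $\Delta+\log2$. The last term is nonnegative and has mean at most $H(J)$. On $\Omega$, the divergence is zero. By (15) and (17),

$$\mathrm E\,\mathrm{D_{KL}}(\nu\|\pi_J)\le C\Lambda^4\beta. \tag{18}$$

*Step 4: The means are close.* Apply Lemma 3 to the marginal of $\nu$ on $J\setminus S$, and bound the contribution of each coordinate outside $J$ by $4\Lambda^2$. Average over $J$ with Jensen's inequality. By (14) and (18),

$$\mathrm E\sum_{i\notin S}|\mathrm E_{\pi'}\operatorname{clip}(x_i)-\mathrm E_\pi\operatorname{clip}(x_i)|^2\le C(1+w)\Lambda^6\beta. \tag{19}$$

It remains to remove the clipping inside these expectations. For $\pi$, (9) gives $\mathrm E|\bar r_i-\mathrm E_\pi\operatorname{clip}(x_i)|^2\le2\kappa m^{-3}$.

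The law $\pi'$ is a Gaussian conditioned on a convex set, so its marginals are log-concave. Put $\alpha_i=\pi'(|x_i|>\Lambda)$. If $\alpha_i\le1/4$, integrating (T4) gives $\mathrm E_{\pi'}(|x_i|-\Lambda)_+\le2\Lambda\alpha_i$. For every value of $\alpha_i$, therefore,

$$\min\{|\bar r_i'-\mathrm E_{\pi'}\operatorname{clip}(x_i)|^2,\Lambda^2\}\le4\Lambda^2\alpha_i.$$

Since $\mathrm E\sum_i\alpha_i\le\mathrm E|J^c|$, these bounds and (19) prove (8), and hence (6).

Finally, (5) is an orthogonal projection onto the functions $a\mapsto a^{\mathrm H}v$, which include $a\mapsto a^{\mathrm H}t_\delta$. By (3),

$$\mathcal E(\hat h_{\rm VAE})\le8\,\mathrm E\min\{|a^{\mathrm H}(t_z-t_\delta)|^2,\Lambda^2\}+2\,\mathrm E(|a^{\mathrm H}t_\delta|-\Lambda)_+^2. \tag{20}$$

By Jensen's inequality, the last expectation is at most $\mathrm E(|a^{\mathrm H}h|-\Lambda)_+^2$. This is at most $2\kappa/M^2$ by (2) and the tail bound used for (9). Thus (7) follows. ∎

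### D. Proof of Theorem 2

Put $X=\log p(y\mid A,\delta)+\ell(y,A)$. Then $\mathrm EX=\Delta+R$. Also $\mathrm Ee^{-X}\le1$, because $-\ell\le\mathrm{ELBO}\le\log p_\theta(y\mid A)$.

We first localize Theorem 1 to an event $\mathcal A$ determined by $(\delta,A,y)$. Add a latent symbol of prior mass $1/2$ that decodes to $(\mu_\delta,C_\delta)$, and let the encoder output it outside $\mathcal A$. The new excess loss is $1_{\mathcal A}X+2\log2$. Apply (6) to this VAE, as permitted by Appendix A. Outside $\mathcal A$, bound the truncated error of the original estimator by $\Lambda^2$. With (20),

$$\mathcal E(\hat h_{\rm VAE})\le C\Gamma\,\frac{\mathrm E[1_{\mathcal A}X]+M\Pr(\mathcal A^c)+2+\log M}{M}. \tag{21}$$

For $\mathcal A=\{X\le M\}$, the first two terms of the numerator sum to $\mathrm E\tilde X$, where $\tilde X=\min(X,M)$.

The remaining argument is a standard fast-rate calculation, cf. [13]. Let $\phi(x)=e^{-x}-1+x$ and $t=1/(M+2)$. For $x\le0$, the power series gives $\phi(tx)\le t^2\phi(x)$. For $x\ge0$, we have $x^2/(2+x)\le\phi(x)\le x^2/2$. Hence $\phi(tx)\le t\phi(x)/2$ for all $x\le M$.

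Since $\mathrm Ee^{-\tilde X}\le2$, we have $\mathrm E\phi(\tilde X)\le1+\mathrm E\tilde X$. Therefore,

$$\mathrm Ee^{-t\tilde X}\le\exp\big(-t(\mathrm E\tilde X-1)/2\big).$$

Let $\hat{\mathrm E}$ denote the training average. Independence and Jensen's inequality give

$$\mathrm E\max_\Theta\big[(\mathrm E\tilde X-1)/2-\hat{\mathrm E}\tilde X\big]\le(M+2)\log|\Theta|/N_{\rm tr}.$$

The trained VAE minimizes $\hat{\mathrm E}X$, and $\tilde X\le X$. On average over the training set, its value of $\mathrm E\tilde X$ is thus at most

$$1+2\min_\Theta(\Delta+R)+2(M+2)\log|\Theta|/N_{\rm tr}.$$

Inserting this into (21) proves the theorem. ∎

### E. Proofs of Proposition 1 and the Corollaries

*Proposition 1.* At least half of the entries of $h$ are unobserved, and $t_\delta$ vanishes on them.

(a) Use a constant decoder with the true covariance and all mean entries equal to $b=\sqrt{\kappa D_0/M}\le\Lambda$. Then $R=0$. At most $M$ entries are sampled, so data processing gives $\Delta\le Mb^2/\kappa=D_0$. Every unobserved entry of the estimate equals $b$.

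(b) Let $z=h$ have the true prior, with $\mu_\theta(z)=z$ and $C_\theta=0$. Use the exact posterior, which is a diagonal Gaussian, as the encoder. Then $\Delta=0$. Every unobserved entry of the estimate is a clipped $\mathcal N_{\mathbb C}(0,\kappa)$ variable, whose second moment is at least $\kappa(1-e^{-1})$.

(c) Take the uniform prior on $\{1,\dots,M+1\}$, and let the encoder output the first unobserved index. The decoder has the true covariance, and its mean is zero except for an arbitrarily large entry at $z$. The likelihood of the observation equals the true likelihood, so $\Delta=R=\log(M+1)$. The large entry appears unchanged in $t_z$. ∎

*Corollary 1.* Let the decoder project $z\in\mathbb R^d$ onto the parameter set and output the corresponding true moments. Let the encoder be $\mathcal N(v,\sigma^2I)$ with $\sigma=1/(ML)$. Choose $v$ measurably in the parameter set to minimize $-\mathrm E_q\log p_\theta(y\mid z,A)$. Then $R\le d/2+d\log(ML)$.

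For complex Gaussians with covariances $K,K'\succeq I$, the KL divergence is at most $\|\mu-\mu'\|^2+\|K-K'\|_F^2$. Indeed, the covariance parts of the two directed divergences are nonnegative and sum to $\operatorname{tr}[K^{-1}(K-K')K'^{-1}(K-K')]$.

The encoder does at least as well as the choice $v=\delta$. Data processing therefore gives

$$\Delta-R\le(M+M^2)L^2\sigma^2d\le2d.$$

Add $2R$ and apply Theorem 1. ∎

*Corollary 2.* The central cells cover $[-(2^B-1)w/2,(2^B-1)w/2]$. By (2) and (9), the event $\mathcal A=\{y^\circ=y\}$ fails with probability at most $2/M$.

On $\mathcal A$, the observed cell is contained in the converter's decision region, so $X\le X^\circ$. The reported cells are disjoint, so $\mathrm Ee^{-X^\circ}\le1$. This implies $\mathrm EX^\circ\ge0$ and $\mathrm E[1_{\mathcal A^c}X^\circ]\ge-1$. Hence $\mathrm E[1_{\mathcal A}X]\le\mathrm EX^\circ+1$.

The derivation of (21) allows $t_z$ to be changed arbitrarily outside $\mathcal A$. It therefore applies to the estimator fed with $y^\circ$ and gives the claim. ∎
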